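\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}

\title{The complexity of the universal linear coupling method\\ on a fixed piecewise linear function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2013 Yu.~Nesterov introduced a universal fast gradient method, which solves non-smooth convex problems to accuracy $\eps$ in $O(\eps^{-2})$ iterations. In 2017 S.~Guminov, A.~Gasnikov, A.~Anikin and A.~Gornov equipped it with an exact line search and proved the same bound. Universal methods are often observed to do much better on piecewise linear objectives. In this paper we fix such an objective, let $\eps$ tend to zero, and count the iterations of the unmodified methods until the first $\eps$-solution appears. The answer depends on the dimension. In the plane, the method with line search needs $O(\eps^{-1}\log\eps^{-1})$ iterations on every piecewise linear convex function with a bounded solution set, and this is sharp up to the logarithm. In three variables we give a function on which both methods need $\Omega(\eps^{-2})$ iterations from an open set of initial points. On this function the methods follow a Hamiltonian system, whose invariant tori keep them away from the solution.
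\end{abstract}

\noindent\textbf{Keywords:} Convex optimization; Universal methods; Line search; Lower bounds; KAM theory

\noindent\textbf{AMS classification:} 90C25, 68Q25, 37J40

\section{Introduction}

The Universal Fast Gradient Method (UFGM) of \cite{nesterov} adapts to the smoothness of a convex objective by backtracking. The Universal Linear Coupling Method (ULCM) of \cite{ulcm} uses the framework of \cite{ao} to replace its gradient step with a steepest descent step. For non-smooth objectives both come with the bound $O(\eps^{-2})$, which is optimal for the class \cite{ny}. However, the functions that prove optimality change with $\eps$, and their dimension is of order $\eps^{-2}$. They say nothing about the cost of solving one given problem more and more accurately.

Experiments suggest that this cost may be much lower. On the largest non-smooth test in \cite{ulcm}, a maximum of linear functions plus a quadratic, the line search reduces the number of iterations from about four million to about seven thousand. The recent survey \cite{survey} notes that the universal method works particularly well on a transport problem with a piecewise linear term, although no theorem gives a bound better than $O(\eps^{-2})$ there. Later universal methods and analyses \cite{nggd,grimmer,lilan} have the same exponent in the non-smooth case. Restarts with a decreasing accuracy parameter give linear convergence on piecewise linear functions \cite{rd}, but they change the algorithm.

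The aim of this work is to find the true exponent of ULCM, as published, on a fixed piecewise linear function of $n$ variables. For $n=1$ the first line search solves the problem. We show that the worst exponent is $1$ for $n=2$ and $2$ for every $n\geq3$. The lower bounds also hold for UFGM, so piecewise linearity alone cannot explain its good performance. As far as we know, these are the first lower bounds of order $\eps^{-2}$ for either method on a single function, and the first improvement of the exponent for ULCM on a class of piecewise linear functions.

Two known objects enter the lower bounds. The first is the differential equation for the fast gradient method \cite{sbc}, whose slow convergence on $|u|$ is well understood \cite{sbc,aad}. A method with backtracking takes long steps wherever it can, so in general it does not follow this equation. We show that one suitably shaped kink forces it to. The second is the billiard in a wedge under gravity, whose stable motions were studied by Lehtihet and Miller \cite{lm}. Such a motion lets us bound the error of every iterate from below.

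The rest of this section fixes the notation and recalls the two methods. \textbf{Section 2} proves the upper bound in the plane. \textbf{Section 3} describes the methods near a kink with unequal slopes, and \textbf{Section 4} contains the example in three variables. \textbf{Section 5} shows that ULCM behaves differently when the slopes are equal.

\subsection{Preliminaries}

We minimize a convex $M$-Lipschitz function $f$ on the Euclidean space $\mathbb R^n$. We write $x^\ast$ for a solution, $f^\ast=f(x^\ast)$ and $\Theta=\frac12\|x_0-x^\ast\|^2$.

\begin{definition}
A convex function is \emph{piecewise linear} if it is the maximum of finitely many affine functions, called its \emph{pieces}. We assume that no piece can be dropped. A piece is \emph{active} at the points where it attains the maximum.
\end{definition}

As in the experiments of \cite{ulcm}, $\nabla f(x)$ denotes the gradient of an active piece. Ties may be broken arbitrarily.

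We will use one classical result from dynamical systems. Its first part is the Birkhoff normal form \cite{sm}. Its second part is Moser's invariant curve theorem, with the smooth dependence on the curve established by Lazutkin and P\"oschel \cite{lazutkin,poschel}.

\begin{theorem}\label{kam}
Let $P$ be a real-analytic map defined near $0\in\mathbb R^2$ which fixes $0$ and preserves an analytic area form. Suppose that the eigenvalues $e^{\pm i\omega_0}$ of $DP(0)$, with $\omega_0$ real, are not roots of unity. Then, in a suitable real-analytic coordinate $w\in\mathbb C$,
\[P(w)=w\,e^{i(\omega_0+\beta|w|^2)}+O(|w|^4),\qquad \beta\in\mathbb R.\]
If $\beta\ne0$, then every neighbourhood of $0$ contains a closed annulus surrounding $0$, with smooth coordinates $(\vartheta,I)\in S^1\times[0,1]$, such that the circles $\{I=c\}$ are invariant under $P$ for all $c$ in a closed set $K\subset[0,1]$ of positive measure.
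\end{theorem}

\subsection{Universal methods}

In the Euclidean setting the two methods differ in one line \cite[Section 2.1]{ulcm}.

\begin{algorithm}[H]
\caption{UFGM and ULCM($f$, $L_0$, $x_0$, $\eps$)}
$y_0\gets x_0$, $z_0\gets x_0$, $A_0\gets0$\;
\For{$k=0,1,\ldots$}{
 $L\gets L_k/4$\;
 \Repeat{$\frac{1}{2L}\|g\|^2\leq f(x)-f(y)+\frac{\tau\eps}{2}$}{
  $L\gets2L$\;
  $\alpha\gets$ the positive root of $L\alpha^2=A_k+\alpha$, \ $\tau\gets\alpha/(A_k+\alpha)$\;
  $x\gets\tau z_k+(1-\tau)y_k$, \ $g\gets\nabla f(x)$\;
  $h\gets1/L$ (UFGM), \ or \ $h\gets$ the smallest minimizer of $f(x-hg)$, $h\geq0$ (ULCM)\;
  $y\gets x-hg$\;
 }
 $L_{k+1}\gets L$, \ $\alpha_{k+1}\gets\alpha$, \ $A_{k+1}\gets A_k+\alpha$, \ $x_{k+1}\gets x$, \ $y_{k+1}\gets y$, \ $z_{k+1}\gets z_k-\alpha g$\;
}
\end{algorithm}

One pass through the inner loop is a \emph{trial}, and $\alpha$ is its \emph{weight}. Note that $1/L=\tau\alpha$.

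\begin{definition}
$N(\eps)$ is the smallest $k$ with $f(y_k)-f^\ast\leq\eps$, and $\bar N(\eps)$ is the largest $k$ with $f(y_k)-f^\ast>\eps$.
\end{definition}

\begin{lemma}\label{weights}
For both methods:
\begin{enumerate}
\item[(a)] a rejection divides the weight by a factor between $\sqrt2$ and $2$;
\item[(b)] for $k\geq1$, the first trial of iteration $k$ has weight between $\sqrt2\alpha_k$ and $3\alpha_k$;
\item[(c)] $\alpha_k\geq\min\{2/L_0,\ \eps/(6M^2)\}$ for all $k\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $1/L=\alpha^2/(A_k+\alpha)$. The factor $r$ in (a) satisfies $2\leq r^2\leq2r$. In (b) the ratio $r=\alpha/\alpha_k$ satisfies $r^2=2(1+\alpha/A_k)\in[2,2+2r]$. Finally, $f(x)-f(y)\geq-M^2\tau\alpha$, so every trial with $\alpha\leq\eps/(3M^2)$ is accepted. The very first trial has weight $2/L_0$, and (c) follows by induction.
\end{proof}

Summing the inequality of \cite[Lemma 2.3]{ulcm}, whose proof uses only convexity and the acceptance test, gives
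\[A_k(f(y_k)-f^\ast)+\tfrac12\|z_k-x^\ast\|^2\leq\Theta+\tfrac12A_k\eps.\]
Hence, whenever $f(y_k)-f^\ast>\eps$,
\begin{equation}\label{basic}
A_k\leq2\Theta/\eps,\qquad A_k(f(y_k)-f^\ast)\leq2\Theta,\qquad\|z_k-x^\ast\|^2\leq2\Theta.
\end{equation}
With \textsc{Lemma \ref{weights}}(c) this recovers the known bound $O(\eps^{-2})$ for $N(\eps)$ and $\bar N(\eps)$ when $L_0$ is fixed.

\section{The planar case}

In this section the method is ULCM, and $f$ is piecewise linear on $\mathbb R^2$ with a non-empty bounded solution set. We take $f^\ast=0<f(x_0)$. Constants may depend on $f$, $x_0$ and $L_0$, but not on $\eps$.

A \emph{vertex} is a point at which at least three pieces are active. An \emph{edge} is a non-empty set on which exactly two given pieces are active. Choose $\eta>0$ smaller than every positive value of $f$ at a vertex, and call an edge \emph{low} if it meets $\{0<f\leq\eta\}$. The sublevel sets are bounded, so along a low edge $f$ increases from $0$ to a value above $\eta$. Along such an edge, the difference between $f$ and any third piece is affine, non-negative at level $0$ and positive at level $\eta$. Consequently there is $\kappa>0$ such that, for $y$ on a low edge with $0<f(y)\leq\eta$, only the two pieces of this edge are active in the ball $B(y,\kappa f(y))$.

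For a low edge, let $e$ be the unit tangent along which $f$ increases and let $\nu$ be a unit normal. The gradients on the two sides are
\[g_\pm=c\,e\pm p_\pm\nu,\qquad c>0,\quad p_++p_->0.\]
The edge is \emph{acute} if $\langle g_+,g_-\rangle=c^2-p_+p_->0$, and \emph{obtuse} otherwise. On an obtuse edge $p_\pm>0$. Let $c_0>0$ be the smallest of the numbers $c$ over low edges and $p_\pm$ over obtuse low edges.

\begin{lemma}\label{short}
There is $c_1>0$ with the following property. Let $k<N(\eps)$ and $A_k\geq2\Theta/\eta$. Then $y_k$ lies on a low edge. Put $\zeta_k=\langle z_k-y_k,\nu\rangle$, and call a trial of iteration $k$ \emph{short} if $\alpha\leq c_1\eps A_k$.

If the edge is acute, every short trial is accepted. If it is obtuse, a short trial with $g=g_\pm$ and $p=p_\pm$ is accepted if and only if
\begin{equation}\label{edge}
\alpha p\leq2|\zeta_k|+\eps p/\|g\|^2.
\end{equation}
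In that case $y_{k+1}$ lies on the same edge, $|\zeta_{k+1}|=\bigl||\zeta_k|-\alpha p\bigr|$ and $\langle z_{k+1}-z_k,e\rangle=-c\alpha$.
\end{lemma}

\begin{proof}
The point $y_k$ is not a solution and is the first minimizer on a ray in the direction of a negative gradient. So $f$ is not affine near $y_k$. By \eqref{basic}, $\eps<f(y_k)\leq\eta$, so $y_k$ is on a low edge.

The points $z_j$, $j\leq k$, lie in a fixed ball, and $f(y_{j+1})\leq\max\{f(y_j),f(z_j)\}$. Hence $\|z_k-y_k\|\leq D$ for a constant $D$. A short trial has $\tau\leq c_1\eps$, so $\|x-y_k\|\leq c_1D\eps$. Take $c_1$ so small that $c_1D(1+M/c_0)\leq\kappa/2$.

Suppose that the edge is acute. Inside $B(y_k,\kappa\eps)$ the function decreases along $-g$ at a rate bounded away from zero. Thus $f(x)-f(y)\geq c_2\eps$, where $c_2>0$ does not depend on $c_1$. On the other hand, by \eqref{basic},
\[\frac{\|g\|^2}{2L}\leq\frac{M^2\alpha^2}{2A_k}\leq M^2c_1^2\Theta\eps.\]
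So the trial is accepted if $c_1$ is small enough.

Suppose that the edge is obtuse. The ray $x-hg$ meets it at $h=\tau|\zeta_k|/p$, inside $B(y_k,\kappa\eps/2)$. The slope of $f$ along the ray is $-\|g\|^2$ before this point and $-\langle g_+,g_-\rangle\geq0$ after it. The line search therefore stops there, and $f(x)-f(y)=\tau|\zeta_k|\|g\|^2/p$. Since $1/L=\tau\alpha$, the test becomes \eqref{edge}. The remaining formulas follow from $z_{k+1}=z_k-\alpha g$.
\end{proof}

Inequality \eqref{edge} allows $|\zeta_k|$, and with it the weights, to grow a little at every iteration. In the next proof this growth is stopped by the fact that $L_k/L_0$ is a power of two.

\begin{theorem}\label{plane}
Let $f$ be a piecewise linear convex function on $\mathbb R^2$ with a non-empty bounded solution set. For all $x_0$ and $L_0>0$, ULCM satisfies
\[N(\eps)=O\left(\eps^{-1}\log\eps^{-1}\right)\qquad(\eps\to0).\]
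\end{theorem}

\begin{proof}
Put
\[\ell=\frac{2\sqrt{2\Theta}}{c_0},\qquad\gamma=\frac{c_0c_1}{5M},\qquad A_\ast=\max\left\{\frac{2\Theta}\eta,\ 200\ell,\ \frac{40}{M\gamma c_0}\right\}.\]
Let $k_0$ be the first $k<N(\eps)$ such that $A_k\geq A_\ast$ and iteration $k$ rejects a trial with $\alpha\leq\gamma\eps A_k$. If there is none, put $k_0=N(\eps)$.

By \textsc{Lemma \ref{weights}}(c), only $O(1/\eps)$ iterations have $A_k<A_\ast$. The other iterations before $k_0$ satisfy $\alpha_{k+1}\geq\min\{\sqrt2\alpha_k,\gamma\eps A_k/2\}$. For $\rho_k=\alpha_{k+1}/A_k$, $k\geq2$ and small $\eps$, this gives
\[\rho_k\geq\min\left\{\frac{\sqrt2\rho_{k-1}}{1+\rho_{k-1}},\frac{\gamma\eps}2\right\}\geq\min\left\{1.2\rho_{k-1},\frac{\gamma\eps}2\right\}.\]
Since $\rho_k=\Omega(\eps^2)$, after $O(\log\eps^{-1})$ of these iterations we have $A_{k+1}\geq(1+\gamma\eps/2)A_k$ at each step. Now \eqref{basic} yields $k_0=O(\eps^{-1}\log\eps^{-1})$.

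It remains to bound $N(\eps)-k_0$ when it is positive. Let $a=A_{k_0}$. The rejected trial is short, so $y_{k_0}$ lies on an obtuse edge and $2|\zeta_{k_0}|\leq M\gamma\eps a$. Consider the set
\[S=\bigcup_{j\in\mathbb Z,\ \pm}p_\pm\sqrt{a/L_0}\;2^{j/2}\cdot[1,\,1.005].\]
It is invariant under multiplication by $\sqrt2$ and has at most two intervals per period. As $1.005^2\cdot1.1^2<\sqrt2$, there is a number $Q$ such that
\[M\gamma\eps a\leq Q\leq\sqrt2M\gamma\eps a,\qquad S\cap(Q,1.1Q)=\varnothing.\]
The last term in \eqref{edge} is at most $\eps'=\eps/c_0$, and $\eps'\leq Q/40$.

We show by induction that for $k_0\leq k<N(\eps)$ the point $y_k$ is on the same edge, $|\zeta_k|\leq Q/2+\eps'$, and the accepted trial of iteration $k$ is short. This holds for $k_0$. Suppose that it holds up to $k$. Then $c(A_k-a)=\langle z_{k_0}-z_k,e\rangle$, so by \eqref{basic}
\begin{equation}\label{time}
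A_k-a\leq\ell.
\end{equation}
Hence $a\leq A_{k+1}\leq1.01a$ for small $\eps$, and $\alpha_{k+1}p=p\sqrt{A_{k+1}/L_{k+1}}$ belongs to $S$. By \eqref{edge} it is at most $Q+3\eps'<1.1Q$, so it is at most $Q$.

If $|\zeta_k|\geq Q/2$, it follows that $|\zeta_{k+1}|\leq|\zeta_k|$. Otherwise \eqref{edge} gives $|\zeta_{k+1}|\leq|\zeta_k|+\eps'\leq Q/2+\eps'$. All trials of the next iteration have weight at most $3Q/c_0\leq c_1\eps a$, so they are short. This completes the induction.

Thus \eqref{time} holds for $k=N(\eps)-1$, and \textsc{Lemma \ref{weights}}(c) gives $N(\eps)-k_0=O(1/\eps)$.
\end{proof}

\section{An unbalanced kink}

We now write the variable as $(u,t)\in\mathbb R^{n-1}\times\mathbb R$, put $x_0=(u_0,t_0)$, and consider both methods on
\begin{equation}\label{class}
f(u,t)=s(u)+q\,\chi(t),\qquad\chi(t)=\max\{50t,-t\},
\end{equation}
where $s$ is convex and $(q/20)$-Lipschitz. The oracle returns $g=(g_s,q\lambda)$, where $g_s\in\partial s(u)$ and $\lambda\in\{50,-1\}$ is the slope of an active piece of $\chi$.

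It is convenient to rescale the iterates. Put $Y_k=A_ky_k$ and, for a trial, $\theta=(A_k+\alpha)h$. Then
\begin{equation}\label{scaled}
(A_k+\alpha)x=Y_k+\alpha z_k,\qquad(A_k+\alpha)y=Y_k+\alpha z_k-\theta g,
\end{equation}
and the test reads
\begin{equation}\label{test}
\tfrac12\alpha^2\|g\|^2\leq(A_k+\alpha)(f(x)-f(y))+\tfrac12\alpha\eps.
\end{equation}
For UFGM, $\theta=\alpha^2$. From now on $T_k$ and $\zeta_k$ are the last coordinates of $Y_k$ and $z_k$.

\subsection{Length of the steps}

The test does not let the oscillation across the kink gain much energy. To keep its energy, the oscillation would need steps fifty times longer on one side than on the other, whereas the weight can at most triple in one iteration. So the oscillation dies out, and only weights of order $\eps$ are accepted afterwards.

\begin{lemma}\label{trap}
There is a constant $C$, depending only on $q$, such that for both methods on \eqref{class} and all $x_0$, $L_0$, $\eps$, $k$,
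\[|\zeta_k|+\alpha_{k+1}\leq C(|t_0|+\eps),\qquad\text{and}\qquad|\zeta_k|+\alpha_{k+1}\leq C\eps\quad\text{if }A_k\geq C(|t_0|+\eps).\]
Moreover, the accepted trial has $0\leq\theta\leq C\alpha_{k+1}(|\zeta_k|+\alpha_{k+1})$.
\end{lemma}

\begin{proof}
Dividing $f$, $\eps$ and $L_0$ by $q$ preserves the iterates and multiplies the weights by $q$. So let $q=1$ and $G=1/20$. Define
\[E_k=\chi(T_k)+\tfrac12\zeta_k^2,\qquad E_0=\tfrac12t_0^2.\]
For a trial of iteration $k$, put $J=\alpha|\lambda|\geq\alpha$ and mark the values it proposes by the subscript $+$. The contribution of $s$ to $(A_k+\alpha)(f(x)-f(y))$ lies between $-\theta G^2$ and $\theta\|g_s\|^2$.

\emph{Step 1: one trial.} For ULCM, the slope of $f$ along the ray is at most $-\lambda^2+G^2<0$ before the hyperplane $t=0$ and at least $50-G^2>0$ after it. Hence $T_k=0$ for all $k$, $\theta=\alpha|\zeta_k|/|\lambda|$, and
\begin{equation}\label{eulcm}
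E_+-E_k=\tfrac12J^2-J|\zeta_k|=\left(\tfrac12\alpha^2-\theta\right)\lambda^2.
\end{equation}
An accepted trial has $(\frac12\alpha^2-\theta)\|g\|^2\leq\frac12\alpha\eps$. A trial with $\theta\geq\alpha^2$ is accepted, so a rejected one has
\begin{equation}\label{rulcm}
|\zeta_k|\leq50\alpha.
\end{equation}

For UFGM, $T_+=T_k+\alpha\zeta_+$. Let $d(t)=\chi(t)-\lambda t$, which equals $0$ if $\lambda t\geq0$ and $51|t|$ otherwise. Direct substitution gives
\begin{equation}\label{eufgm}
E_+-E_k=d(T_+)-d(T_k)-\tfrac12J^2.
\end{equation}
The contribution of $\chi$ to the right-hand side of \eqref{test} is $J^2-d(T_+)$. So an accepted trial has $d(T_+)-\frac12J^2\leq\frac12\alpha^2G^2+\frac12\alpha\eps$, and a trial with $d(T_+)=0$ is accepted. In a rejected trial the gradient step therefore crosses the kink, whence
\begin{equation}\label{rufgm}
|T_k+\alpha\zeta_k|\leq50\alpha^2.
\end{equation}

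The claim about $\theta$ is now clear, and for both methods
\begin{equation}\label{gain}
E_{k+1}\leq E_k+\tfrac12G^2\alpha_{k+1}^2+\tfrac12\eps\alpha_{k+1}.
\end{equation}
Since $\alpha_{k+1}\leq|\zeta_k|+|\zeta_{k+1}|\leq\sqrt{2E_k}+\sqrt{2E_{k+1}}$, this implies
\begin{equation}\label{onestep}
\alpha_{k+1}+\sqrt{E_{k+1}}=O\bigl(\sqrt{E_k}+\eps\bigr).
\end{equation}

\emph{Step 2: energy is lost.} Call iteration $k$ \emph{elastic} if $E_{k+1}>E_k-J^2/4$. We claim that after an elastic iteration the slope $\lambda$ changes, and that an elastic iteration with $\lambda=50$ is followed by an inelastic one. Write $\alpha=\alpha_{k+1}$.

For ULCM, by \eqref{eulcm}, being elastic means $|\zeta_k|<3J/4$. Then $\lambda\zeta_{k+1}<0$ and $|\zeta_{k+1}|>J/4$, so the slope changes. If $\lambda=50$, then $|\zeta_{k+1}|>12\alpha$, while the next iteration has $J=\alpha_{k+2}\leq3\alpha$. It is inelastic.

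For UFGM, by \eqref{eufgm}, being elastic means $d(T_{k+1})-d(T_k)>J^2/4$. Then $\lambda T_{k+1}<\min\{0,\lambda T_k\}$, so $\lambda\zeta_{k+1}<0$ as well, and the slope changes. If $\lambda=50$, then $T_{k+1}<-J^2/204<-12\alpha^2$. Hence $T_{k+2}\leq T_{k+1}+9\alpha^2<0$, and the next iteration is inelastic by \eqref{eufgm}.

It follows that no three consecutive iterations are elastic. Let iteration $j$ be inelastic and let $k>j$. Split iterations $j,\ldots,k-1$ into blocks, each formed by an inelastic iteration of some weight $a$ and at most two elastic ones, of weights at most $3a$ and $9a$. By \eqref{gain}, and apart from the terms containing $\eps$, a block changes $E$ by at most $-a^2/4+45G^2a^2\leq-a^2/8$. Therefore
\begin{equation}\label{loss}
E_k\leq E_j-\frac1{648}\max_{j<i\leq k}\alpha_i^2+\frac\eps2(A_k-A_j).
\end{equation}

\emph{Step 3: large energy produces a long step.} Let $b>0$, and suppose that $\alpha_{i+1}\leq b$ for all $i\geq j$ with $A_i\leq A_j+12b$. We claim that $E_j\leq C_0b^2$ for an absolute constant $C_0$.

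Call $i>j$ \emph{marked} if the first trial of iteration $i$ is rejected. Between marked indices the weights grow by a factor of at least $\sqrt2$, and $b/(1-2^{-1/2})<4b$. So from any $i\geq j$ with $A_i\leq A_j+8b$, the next marked index is reached before $A$ has grown by $4b$. Hence there are marked indices $i_1,i_2$ with
\[A_{i_1}\leq A_j+4b,\qquad4b\leq A_{i_2}-A_{i_1}\leq8b.\]
Their rejected first trials have weights at most $3b$, and $\zeta_i=\zeta_j+O(b)$ for $j\leq i\leq i_2$. For ULCM the claim follows from \eqref{rulcm}.

For UFGM, $T_i=T_j+(A_i-A_j)\zeta_j+O(b^2)$ for these $i$. Applying \eqref{rufgm} at $i_1$ and $i_2$, we get $T_j+\sigma\zeta_j=O(b^2)$ for two values $\sigma\in[0,15b]$ which differ by at least $b$. Thus $\zeta_j=O(b)$ and $T_j=O(b^2)$, as claimed.

\emph{Step 4: conclusion.} Let iteration $j$ be inelastic, with $\sqrt{E_j}\geq C_1\eps$ for a large absolute constant $C_1$. Put $b=\sqrt{E_j/(2C_0)}$. By Step 3 there is $i\geq j$ with $A_i\leq A_j+12b$ and $a:=\alpha_{i+1}>b$. Let $k\leq i+3$ be the first inelastic iteration after $i$. Then $A_k-A_j\leq25a$, and \eqref{loss} gives $E_k\leq E_j-a^2/700$ if $C_1$ is large enough. Since $a>b$, this implies
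\begin{equation}\label{decay}
\sqrt{E_k}\leq\sqrt{E_j}-c(A_k-A_j)
\end{equation}
with an absolute $c>0$. It also implies $a=O(\sqrt{E_j})$, so by \eqref{loss} the energy stays below $2E_j$ between $j$ and $k$.

If instead $\sqrt{E_j}<C_1\eps$, let $k\leq j+3$ be the next inelastic iteration. By \eqref{onestep}, $\sqrt{E_i}\leq C_2\eps$ for $j\leq i\leq k$.

Start from the first inelastic iteration $j\leq2$, where $\sqrt{E_j}+A_j=O(|t_0|+\eps)$, and apply these two rules repeatedly. By \eqref{decay}, $\sqrt E$ stays $O(|t_0|+\eps)$ and drops below $C_1\eps$ while $A$ is still $O(|t_0|+\eps)$. After that it never exceeds $\sqrt2C_2\eps$. The lemma follows from \eqref{onestep}.
\end{proof}

\subsection{The limit trajectory}

Let $s$ be piecewise linear. Denote by $U(A)$ and $v(A)$ the piecewise linear interpolations of the $u$-parts of $Y_k$ and $z_k$ at the nodes $A=A_k$. We will compare them with solutions of
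\begin{equation}\label{ode}
\bar U'=\bar v,\qquad\bar v'=-\nabla s(\bar U/A).
\end{equation}
In the variable $\bar U/A$ and the time $2\sqrt A$, this is the equation of \cite{sbc}.

We say that the steps have \emph{size} $\eta$ on an interval of values of $A$ if $\alpha\leq\eta$ and $\theta\leq\eta\alpha$ for the accepted trials there. By \textsc{Lemma \ref{trap}}, the size is $O(|t_0|+\eps)$ at first and $O(\eps)$ later.

The beginning of the motion is explicit. Suppose that iterations $0,\ldots,k-1$ all use the same gradient $g_0$ of $s$ and that the steps have size $\eta$. Since $\sum_{i\leq k}\alpha_{i+1}A_i=\frac12A_{k+1}^2+O(\eta A_{k+1})$, formula \eqref{scaled} shows that the $u$-part of $x_{k+1}$ is
\begin{equation}\label{start}
u_0-\left(\tfrac12A_{k+1}+O(\eta)\right)g_0.
\end{equation}
The same holds for $y_{k+1}$ if iteration $k$ also uses $g_0$. By induction, \eqref{start} is valid as long as these points remain in the interior of the region where the initial piece is active.

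\begin{definition}
To a piece $\langle g,u\rangle+d$ of $s$ we associate the linear form $\langle g,U\rangle+dA$. A solution of \eqref{ode} is \emph{transversal} on $[a,a']\subset(0,\infty)$ if only one piece is active along it, except at finitely many instants, where two are active and the difference of their forms has non-zero derivative.
\end{definition}

\begin{lemma}\label{track}
Let $(\bar U,\bar v)$ be transversal on $[a,a']$, and let the steps have a sufficiently small size $\eta$ there. If $(U,v)-(\bar U,\bar v)$ is $O(\eta)$ at $A=a$, then it is $O(\eta)$ on $[a,a']$. The constants are uniform over solutions close to the given one.
\end{lemma}

\begin{proof}
By \eqref{scaled}, $U'=v+O(\eta)$ and $v'=-g$, where $g$ belongs to a form that is maximal at a point within $O(\eta)$ of $(U(A),A)$. While the method and the solution use the same gradient, their difference stays $O(\eta)$.

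It therefore suffices to pass one switching instant $a_\ast$. Let $\psi$ be the new form minus the old one, evaluated at $(U(A),A)$. For a suitable constant $C$, the method uses the old gradient as long as $\psi<-C\eta$. By transversality this period ends at $a_\ast+O(\eta)$. The function $v$ is Lipschitz, so from then on $\psi'$ is bounded below by a positive constant for a time independent of $\eta$. Hence $\psi>C\eta$ after a further time $O(\eta)$, and the method uses the new gradient. The two gradients thus differ only during a time $O(\eta)$.

The constants depend only on $s$, on $a'-a$, on a bound for $\bar v$, on the crossing speeds and on the margins by which the other forms are inactive. This gives the uniformity.
\end{proof}

We can now see that \textsc{Theorem \ref{plane}} is sharp up to the logarithm, and that it does not extend to $\bar N(\eps)$.

\begin{theorem}\label{planelow}
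Let $f(u,t)=|u|+20\chi(t)$. There are $c>0$ and a neighbourhood of $(1,0)$ such that, for both methods, all $x_0$ in this neighbourhood, all $L_0>0$ and all sufficiently small $\eps$,
\[N(\eps)\geq c\,\eps^{-1},\qquad\bar N(\eps)\geq c\,\eps^{-2}.\]
\end{theorem}

\begin{proof}
For a small neighbourhood, \textsc{Lemma \ref{trap}} gives steps of size $O(\eps)$ when $A\geq1/2$. By \eqref{start}, $f(y_k)\geq1/4$ while $A_k\leq1$. This proves the first bound.

The solution with $\bar U=A-A^2/2$ on $[0,2]$ continues periodically. It crosses zero with speed $1$ at intervals of length $2$, and $|\bar U|$ reaches $1/2$ in between. Every nearby solution also keeps its speed from one crossing to the next.

By \eqref{start} and \textsc{Lemma \ref{track}}, the curve $U$ first crosses zero with $|v|$ close to $1$, and $|v|$ changes by $O(\eps)$ between consecutive crossings. For a small constant $c'$ it therefore stays close to $1$ during $c'/\eps$ crossings. On the last of these arcs there is a node with $|U(A_k)|\geq1/3$ and $c'/\eps\leq A_k\leq3c'/\eps$. At this node $k=\Omega(\eps^{-2})$ and $f(y_k)\geq\eps/(9c')>\eps$.
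\end{proof}

\section{Three variables}

In the last example the method passes the solution early, because it oscillates along a line. With one more variable we can make it go around the solution. Let
\[\varphi(u)=\max_{0\leq j\leq5}\left(u_1\cos\frac{j\pi}3+u_2\sin\frac{j\pi}3\right)\]
be the norm whose unit ball is a regular hexagon. For $s=\varphi$, equation \eqref{ode} is the autonomous system $\bar U''=-\nabla\varphi(\bar U)$, which conserves $H=\varphi(\bar U)+\frac12\|\bar v\|^2$. Folding the six sectors onto one turns it into the wedge billiard of \cite{lm}.

Consider a counterclockwise crossing of one of the six rays that separate the sectors. We describe it by $\sigma=(r,a,b)$, where $r$ is the distance to the origin and $a$, $b$ are the radial and normal velocities. Let $\Pi(\sigma)$ describe the crossing of the next ray.

\begin{lemma}\label{integral}
The point $\sigma_\ast=(\sqrt3/2,0,1)$ is fixed by $\Pi$, with flight time $1$. For every sufficiently small neighbourhood $\mathcal N$ of $\sigma_\ast$ there are $c>0$ and a Lipschitz function $W\geq0$, defined in a fixed ball around $\sigma_\ast$, such that
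\[W(\sigma_\ast)=0,\qquad\{W\leq c\}\subset\mathcal N,\qquad W\circ\Pi=W\ \text{ on }\mathcal N.\]
\end{lemma}

\begin{proof}
In the radial and normal frame of the current ray, the acceleration is $-(\sqrt3/2,1/2)$. The next ray has direction $(1/2,\sqrt3/2)$ and normal $(-\sqrt3/2,1/2)$. Along this normal the particle must cover the distance $\sqrt3r/2$ with acceleration $1/2$. If the flight takes time $t$, then
\[a'=\frac{a+\sqrt3b-\sqrt3t}2,\qquad b'=\frac{b-\sqrt3a+t}2,\qquad b'^2=\frac{(b-\sqrt3a)^2}4+\frac{\sqrt3}2r.\]
Eliminating $t$ and using $H=\frac{\sqrt3}2r+\frac12(a^2+b^2)$, we get
\begin{equation}\label{return}
\sqrt3b'+a'=\sqrt3b-a,\qquad b^2+b'^2=H+\tfrac14(\sqrt3b-a)^2.
\end{equation}
So $\sigma_\ast$ is fixed, with $t=1$ and $H=5/4$.

On the level $H=5/4$, describe the $j$-th crossing by $(\xi_{j-1},\xi_j)$, where $\sqrt3b+a=\sqrt3(1+\xi_{j-1})$ and $\sqrt3b-a=\sqrt3(1+\xi_j)$. Then $b_j=1+\frac12(\xi_{j-1}+\xi_j)$, and \eqref{return} becomes
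\begin{equation}\label{rec}
\xi_{j+1}+\tfrac12\xi_j+\xi_{j-1}+\tfrac14\left(\xi_{j+1}^2+\xi_{j-1}^2+2\xi_j(\xi_{j+1}+\xi_{j-1})-\xi_j^2\right)=0.
\end{equation}
The map $P\colon(\xi_{j-1},\xi_j)\mapsto(\xi_j,\xi_{j+1})$ is analytic near $0$. Its Jacobian is $b_j/b_{j+1}$, so it preserves the area form with density $b$. Its eigenvalues at $0$ are $e^{\pm i\omega_0}$ with $2\cos\omega_0=-1/2$. This number is not an algebraic integer, so they are not roots of unity.

Let us check that $\beta\ne0$ in \textsc{Theorem \ref{kam}}. Multiplying the normal coordinate by a non-zero constant does not affect this property, so we may write
\[\xi=w+\bar w+k_0|w|^2+k_2w^2+\bar k_2\bar w^2+O(|w|^3).\]
The sequence $w_j=\rho e^{i(\vartheta+j\omega)}$ with $\omega=\omega_0+\beta\rho^2$ satisfies \eqref{rec} at $j=0$ up to $O(\rho^4)$. The linear part of \eqref{rec} multiplies the harmonic $e^{im\vartheta}$ by $\Lambda_m$. The symmetric bilinear form of the quadratic part sends $(e^{il\vartheta},e^{im\vartheta})$ to $B_{l,m}e^{i(l+m)\vartheta}$. Here
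\[\Lambda_m=2\cos m\omega+\tfrac12,\qquad B_{l,m}=\tfrac14\bigl(2\cos(l+m)\omega+2\cos l\omega+2\cos m\omega-1\bigr).\]
At $\omega=\omega_0$ we have $2\cos2\omega_0=-7/4$, and therefore
\[\Lambda_0=\tfrac52,\quad\Lambda_1=0,\quad\Lambda_2=-\tfrac54,\quad B_{1,-1}=0,\quad B_{1,1}=B_{2,-1}=-\tfrac{15}{16}.\]
The terms of order $\rho^2$ give $\Lambda_0k_0+2B_{1,-1}=0$ and $\Lambda_2k_2+B_{1,1}=0$, so $k_0=0$ and $k_2=-3/4$. The coefficient of $\rho^3e^{i\vartheta}$ gives
\[2\beta\sin\omega_0=2B_{1,0}k_0+2B_{2,-1}k_2=\tfrac{45}{32}\ne0.\]

Take a small annulus and the set $K$ from \textsc{Theorem \ref{kam}}, and write $|\cdot|$ for the Lebesgue measure. Put $V=|K\cap[0,I]|$ on the annulus, $V=0$ inside it and $V=|K|$ outside it. This function is Lipschitz. Its value at a point is the measure of those $c\in K$ for which the point lies outside the circle $\{I=c\}$. The map $P$ is injective and sends the disc bounded by each of these circles onto itself, so $V\circ P=V$. The set $\{V<|K|\}$ lies within the outer boundary of the annulus.

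Finally, $\Pi$ commutes with the scalings $(r,a,b)\mapsto(\mu^2r,\mu a,\mu b)$. Extend $V$ to the nearby levels of $H$ so that it is invariant under them. Then $W=V+|H-5/4|$ has the required properties, provided that the annulus and $c<|K|$ are small enough.
\end{proof}

The method starts from rest, so we add one more piece, which brings it onto the periodic orbit.

\begin{theorem}\label{main}
Let
\[f(u_1,u_2,t)=\max\left\{\varphi(u_1,u_2),\ 7u_1-2\sqrt3\,u_2-\tfrac{21}2\right\}+160\,\chi(t).\]
There are $c>0$ and a neighbourhood of $(7/2,-\sqrt3/2,0)$ such that, for both ULCM and UFGM, all $x_0$ in this neighbourhood, all $L_0>0$ and all sufficiently small $\eps$,
\[N(\eps)\geq c\,\eps^{-2}.\]
\end{theorem}

\begin{proof}
The unique solution is $0$, and $f^\ast=0$. The added piece has gradient $g_0=(7,-2\sqrt3)$, of norm $\sqrt{61}<8$. So $f$ is of the form \eqref{class}.

We first describe the exact motion from $\bar u_0=(7/2,-\sqrt3/2)$. For $A\leq1/2$,
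\[\bar U/A=\bar u_0-\tfrac A2g_0=\left(\tfrac74,0\right)+\left(\tfrac14-\tfrac A2\right)g_0,\qquad\bar v=\bar u_0-Ag_0.\]
The added piece equals $\varphi$ at $(7/4,0)$. Since $\varphi$ is $1$-Lipschitz, it is the only active piece for $A<1/2$. For $A=1/2+\delta$ with $0\leq\delta\leq1/2$, the piece $u_1$ takes over, and
\[\bar U=\left(\tfrac78-\tfrac12\delta^2,\ \tfrac{\sqrt3}2\delta\right).\]
Indeed, the form of the added piece minus $\bar U_1$ equals $-\frac{27}2\delta-3\delta^2$, which also shows that the switch is transversal.

At $A=1$ the solution crosses the ray of angle $\pi/6$ in the state $\sigma_\ast$. From then on it follows the periodic orbit, on which $\varphi(\bar U)\geq3/4$ and $\|\bar U\|\leq7/8$. For $A\geq1$ the form of the added piece is negative in a fixed neighbourhood of this orbit, so there \eqref{ode} is the autonomous system.

Choose $\mathcal N$ in \textsc{Lemma \ref{integral}} so small that every arc starting from $\mathcal N$ is transversal, has flight time in $[0.9,1.1]$ and satisfies $\varphi\geq0.7$. Let $W$ and $c_W$ be the function and constant given by the lemma. Denote by $\sigma_j$ the state of the curve $(U,v)$ at its $j$-th crossing of a ray.

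Let $x_0$ be within distance $\delta_0$ of $(\bar u_0,0)$. By \textsc{Lemma \ref{trap}}, \eqref{start} and \textsc{Lemma \ref{track}}, we have $\sigma_1=\sigma_\ast+O(\delta_0+\eps)$. For small $\delta_0$ and $\eps$, this gives $W(\sigma_1)\leq c_W/2$, and the steps have size $O(\eps)$ when $A\geq1/2$.

If $\sigma_j\in\mathcal N$, apply \textsc{Lemma \ref{track}} to the exact arc starting from $\sigma_j$. We obtain $\sigma_{j+1}=\Pi(\sigma_j)+O(\eps)$, and hence
\[W(\sigma_{j+1})\leq W(\sigma_j)+C\eps,\]
where $C$ does not depend on $j$. Thus $\sigma_j\in\mathcal N$ for all $j\leq c_W/(2C\eps)$.

Consequently there is $c'\in(0,1/4]$ such that $\varphi(U(A))\geq1/2$ for $1/2\leq A\leq c'/\eps$. At the nodes in this range
\[f(y_k)\geq\frac{\varphi(U(A_k))}{A_k}\geq2\eps.\]
For $A_k\leq1/2$ we have $f(y_k)\geq1$, by \eqref{start} and \textsc{Lemma \ref{track}}. So $A_k$ must grow from $1/2$ to $c'/\eps$ before an $\eps$-solution appears, and it grows by $O(\eps)$ per iteration.
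\end{proof}

Together with \eqref{basic}, this determines $N(\eps)$ on this function up to a constant factor. For $n>3$, add the terms $\max\{0,|x_i|-1\}$, $i>3$, and start with $|x_i|<1$. The new coordinates never move, and the solution set remains bounded.

\section{A balanced kink}

\textsc{Lemma \ref{trap}} fails for the kink $|t|$. There the line search can sustain an oscillation of period two, and the backtracking settles on a constant value of $L$. This gives the order $\eps^{-1}$ in any dimension.

\begin{theorem}\label{balanced}
Let $f(u,t)=s(u)+|t|$, where $s$ is convex, $(1/20)$-Lipschitz and has an $L_s$-Lipschitz gradient. Let $t_0=0$, $R=\|x_0-x^\ast\|$, $L_sR\leq60$ and $L_0\leq4/\eps$. Then ULCM satisfies $L_k=L_1/2$ for $2\leq k\leq N(\eps)$, and $N(\eps)\leq3R/\eps+1$.
\end{theorem}

\begin{proof}
As in \textsc{Lemma \ref{trap}}, every line search ends at $t=0$, with $h=\tau|\zeta_k|$. By the smoothness of $s$, a trial is accepted if and only if
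\begin{equation}\label{bal}
(\alpha-2|\zeta_k|)\|g\|^2\leq\eps-r,
\end{equation}
where the remainder satisfies $0\leq r\leq L_s\tau\zeta_k^2/400$. Also $1\leq\|g\|^2\leq1.0025$. For $k=0$ the test is $\|g\|^2/L\leq\eps$, so $\mu=1/L_1$ lies in $[\eps/2.01,\eps]$.

Consider the sequence obtained by taking $L_k=L_1/2$ for all $k\geq2$, with $\alpha$, $A$ and $\zeta$ measured in units of $\mu$. Then
\[\alpha_1=|\zeta_1|=1,\qquad\alpha_2=1+\sqrt3,\qquad\alpha_{k+1}=1+\sqrt{1+\alpha_k^2}\quad(k\geq2).\]
Put $d_k=\alpha_{k+1}-2|\zeta_k|$, so that $d_1=0.732\ldots$ and $d_2=0.445\ldots$. While $d_k>0$, we have $d_k+d_{k+1}=\alpha_{k+2}-\alpha_{k+1}$. The right-hand side decreases from $1.177\ldots$ to $1$. By induction, $0.26\leq d_k\leq0.74$ for all $k\geq1$.

We check that the method follows this sequence while $k<N(\eps)$. For $k\geq2$ its first trial uses $L=L_1/4$. The weight $2+\sqrt{4+4A_k}$ of this trial exceeds $\alpha_{k+1}=1+\sqrt{1+2A_k}$ by at least $2$. In the original units, the left-hand side of \eqref{bal} is then at least $2.26\mu>\eps$, and the trial is rejected.

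For the trial with $L=L_1/2$ and $k\geq1$, the left-hand side is at most $0.75\eps$. By \eqref{basic}, $\alpha^2=2\mu(A_k+\alpha)\leq8\mu A_k\leq8R^2$. Since $|\zeta_k|\leq\alpha/2$ and $\tau\alpha=2\mu$, we get $r\leq L_s\alpha\mu/800\leq\eps/4$. So this trial is accepted.

Finally, $\alpha_k\geq k\mu$, so $A_k\geq k^2\eps/5$. Comparing this with $A_k\leq R^2/\eps$ completes the proof.
\end{proof}

\section*{Conclusions}

On a fixed piecewise linear convex function with a bounded solution set, the worst exponent of $1/\eps$ in the iteration count of ULCM is $0$, $1$ or $2$, according to whether the number of variables is one, two, or at least three. The lower bounds hold for UFGM as well. In particular, both accelerated methods can be much slower than the subgradient method with step $\eps/M^2$, which needs only $O(1/\eps)$ iterations on every such function because of the linear growth of $f$ away from the solution set.

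Our example in three variables has a kink that persists across the other kinks, which is typical of sums of non-smooth terms. It is not itself a transport problem, and we do not claim to explain the particular experiments in \cite{ulcm,survey}. It remains open whether \textsc{Theorem \ref{plane}} extends to a maximum of affine functions in general position in higher dimension, and whether it holds for UFGM.

\end{document}
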